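# Beyond Generalized Metropolis: An Exponential Gap in General-Purpose Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Metropolis algorithms can be exponentially less efficient than other exact general-purpose samplers. A sampler is general-purpose if it accesses the target only through evaluations and leaves every target invariant. Let $c=1/1000$. On a space of $N=2^d$ points, with $N$ large, we construct such a sampler and a family of positive targets on which one step is within $N^{-c}$ of an independent draw in total variation. Its mean cost at stationarity is at most 27 evaluations. On a random member of the family, any sampler that is reversible for all targets, has mean cost at most $N^c$ on the family, and is given one stationary starting point returns that point with probability at least $1-N^{-c}$. The same holds for general-purpose samplers with an equally cheap time reversal, such as the usual lifted Metropolis algorithms. It also holds for those whose mean cost is at most $N^c$ on all targets, such as runs of the adaptive sticky algorithms within this budget. The new sampler replaces the Hastings ratio by a counting bound on incoming probability. The targets are artificial and only evaluations are counted. Outside the family the new sampler can be exponentially expensive, and we prove that this is unavoidable.

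**Keywords:** Generalized Metropolis, Adaptive Markov chain Monte Carlo, Nonreversible Markov chains, Global balance, Query complexity.

## 1 Introduction

Markov chain Monte Carlo (MCMC) methods owe much of their success to one guarantee: a program that only evaluates an unnormalized density is exactly invariant for that density, whatever it is. A poor design slows the chain down but does not change its target. A large literature tries to obtain nearly independent draws from few evaluations while keeping this guarantee.

The usual strategy is to enrich the Metropolis-Hastings (MH) step. One can use several tries (Liu et al. (2000)), build the proposal by interpolation (Gilks et al. (1995)), learn it from discarded points (Holden et al. (2009)), or add a direction of motion (Diaconis et al. (2000)). The adaptive sticky Metropolis (ASM) algorithm of Martino, Casarin, Leisen and Luengo (2013) and its multiple-try version (ASMTM) combine the first three devices. They remain exactly invariant, and they aim at independent sampling with a controlled cost. It is natural to ask how far this programme can go. *If some exact general-purpose sampler is efficient on a family of targets, is some generalized Metropolis algorithm efficient on it too?*

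Earlier work points towards a positive answer. For a given proposal, the MH rule is the best reversible acceptance rule (Peskun (1973), Tierney (1998)). A wide range of samplers are MH steps on extended spaces (Andrieu et al. (2020), Neklyudov et al. (2020)). The corresponding skew-reversible kernels are characterized by Thin et al. (2020) and Cornish and Wang (2026). Lifting a chain gives at most a quadratic speed-up, up to logarithmic factors (Chen et al. (1999)). These results concern kernels of a prescribed form, or they do not charge for simulating a reversed chain. Query lower bounds such as those of Chewi et al. (2023) do count evaluations, but they apply to all algorithms alike.

We prove that the answer is negative, with a gap that is exponential in the dimension. On an explicit artificial family of targets, a general-purpose sampler produces almost independent draws at constant mean cost. Within an exponentially large budget, no reversible general-purpose sampler is likely even to leave a stationary starting point. This remains true if the competing sampler is designed for the family and has unlimited computing power. We know of no earlier superpolynomial separation between reversible and nonreversible samplers in this model.

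The construction rests on an inequality. It is enough that no state ever receives more probability than it holds, because the deficit can be repaired by a step that is almost never needed on the targets of interest. We obtain the inequality by counting the possible predecessors of a state, without being able to find any of them. A Hastings ratio, by contrast, needs a way back.

Several ingredients are borrowed. The repair step is a Markov chain analogue of the acceptance-complement method (Kronmal and Peterson (1981)). The counting bound is an application of Lindsey's lemma, as in Chor and Goldreich (1988). Random permutations serve as one-way functions, as in Impagliazzo and Rudich (1989). Hiding a layered structure in a random graph follows the lower-bound method of Goldreich and Ron (2002).

Section 2 defines the model and states the main result. Section 3 builds the sampler and the targets, and Section 4 explains why Metropolis algorithms fail on them. Section 5 treats the sticky algorithms and smooth univariate densities. Section 6 concludes. All proofs are in Appendix A.

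## 2 General-purpose samplers

### 2.1 Samplers and their cost

Let $\mathcal X$ be a set of $N$ states. A *target* is a nonzero function $f:\mathcal X\to[0,\infty)$, and $\pi_f=f/\sum_x f(x)$.

A *sampler* $K$ is a randomized algorithm that receives a state $X$, evaluates $f$ at adaptively chosen states, and almost surely returns a state $Y$. We write $K_f$ for its transition matrix and $T$ for the number of evaluations. Its cost is
$$\mathrm{cost}(K,f)=\mathbb E[T],\qquad X\sim\pi_f .$$
Other computation is free. The sampler is *general-purpose* if
$$\sum_x f(x)K_f(x,y)=f(y)\qquad\text{for all targets } f\text{ and all } y. \tag{1}$$
A sampler $K^*$ is a *time reversal* of $K$ if
$$f(x)K_f(x,y)=f(y)K^*_f(y,x)\qquad\text{for all targets } f\text{ and all } x,y. \tag{2}$$
In that case both samplers are general-purpose.

One call of a sampler can stand for a whole run of an MCMC method, including tuning and pilot chains that the method starts by itself. The following methods have a time reversal with the same cost.

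- Reversible samplers, for which $K^*=K$. Examples are MH, multiple-try Metropolis, and slice sampling with stepping out or doubling (Neal (2003)).
- Compositions of reversible samplers. These are reversed by running the factors in the opposite order.
- Runs of lifted samplers. By this we mean that an auxiliary variable is drawn given the state, and then skew-reversible kernels are applied, with a common flip that acts on the auxiliary variable only. Again it suffices to reverse the order of the kernels.

### 2.2 Completion of a partial move

A *partial move* $D$ is a sampler that is allowed to report failure, so that $D_f$ is a substochastic matrix. We call $D$ *sub-invariant* if the deficit
$$\delta_f(y)=f(y)-\sum_x f(x)D_f(x,y) \tag{3}$$
is nonnegative for all targets $f$ and all states $y$.

**Algorithm 1. Completion of a partial move**

1. **Partial move:** Run $D$ from $X$. If it succeeds, return its output.
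2. **Repair:** Otherwise evaluate $f$ at all $N$ states, compute $\delta_f$, and return a state drawn with probability proportional to $\delta_f$.

**Theorem 1.** *If $D$ is sub-invariant, then Algorithm 1 is general-purpose. Its cost is at most $\mathrm{cost}(D,f)+N\Pr(D\text{ fails})$, where $X\sim\pi_f$.*

Conversely, any general-purpose sampler becomes a sub-invariant partial move if it is made to fail on exceeding a given budget. So sub-invariance is what (1) requires of the cheap part of a sampler.

### 2.3 The separation

**Theorem 2.** *Let $c=1/1000$ and let $N$ be sufficiently large. There are a general-purpose sampler $P$, a finite family $\mathcal F$ of strictly positive targets, and a probability distribution $\nu$ on $\mathcal F$ with the following properties.*

*(i) For every $f\in\mathcal F$,*
$$\mathrm{cost}(P,f)\le27,\qquad \max_x\|P_f(x,\cdot)-\pi_f\|_{TV}\le N^{-c}.$$
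*Moreover, $P_f(x,y)\ge\pi_f(y)/N^2$ for every target $f$, so $P$ is always uniformly ergodic.*

*(ii) Let $K$ be a general-purpose sampler that satisfies at least one of these conditions:*

- *(a) $K$ has a time reversal $K^*$, and both have cost at most $N^c$ on every $f\in\mathcal F$;*
- *(b) $K$ has cost at most $N^c$ on every strictly positive target.*

*If $f\sim\nu$, $X\sim\pi_f$ and $Y\sim K_f(X,\cdot)$, then $\Pr(Y\ne X)\le N^{-c}$.*

For part (ii), identities (1) and (2) are needed only for strictly positive targets. It is essential, however, that they hold beyond $\mathcal F$. We have not optimized $c$.

**Remark.** Under (a), the competitor may be arbitrarily expensive outside $\mathcal F$, so it too may use a repair step. The gap is therefore not due to that step alone. Under (b), the competitor need not be reversible in any sense. Thus any general-purpose sampler that performs as in (i) must have an expensive time reversal, and it must itself be expensive on some target.

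## 3 Construction of the sampler and of the targets

Set $R=\lfloor N^{1/700}\rfloor$ and choose a prime $q$ with $R^{50}\le q\le 2R^{50}$. Put
$$m=R^3,\qquad k=R^5,\qquad B=mk=R^8,\qquad J=q^3,\qquad H=N^3 .$$
We write $[n]=\{1,\dots,n\}$ and identify the field $\mathbb F_q$ with $[q]$.

### 3.1 Main states and cells

The *main states* are the triples
$$x=(a,u,t)\in[B]\times\mathbb F_q^8\times\mathbb F_q ,$$
and $a$ is called the *block* of $x$. There is also a reference state $*$. Further states, called *cells*, store the entries of the following tables.

| Cells | Indices | Range of the entry |
|---|---|---|
| $g_i(s)$ | $i\in[8]$, $s\in\mathbb F_q$ | $\mathbb F_q$ |
| $\tau_a(t)$ | $a\in[B]$, $t\in\mathbb F_q$ | $\mathbb F_q$ |
| links $\sigma_j^+(a)$ and $\sigma_j^-(a)$ | $j\in[J]$, $a\in[B]$ | $[B]$ |
| keys $\kappa(x,j,v)$ | $x$ main, $j\in[J]$, $v\in\mathbb F_q$ | $\mathbb F_q$ |

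This uses at most $2Bq^{13}\le 2^{14}R^{658}\le N$ states. Any others play no role.

Every target with $f(*)>0$ defines all these tables. The entry in cell $w$ is $f(w)/f(*)$ if this number lies in the stated range, and is $1$ otherwise. Define
$$\varphi(u)=u_1u_2+u_3u_4+u_5u_6+u_7u_8+\sum_{i=1}^8 g_i(u_i)\in\mathbb F_q .$$
A main state $(a,u,t)$ is *valid* if $\tau_a(t)=\varphi(u)$. Nine cells decide whether this holds. A state $x$ is *active* if it is a valid main state and $f(x)=Hf(*)$. If $f(*)=0$, no state is active.

No choice of the tables can make a block much too crowded.

**Lemma 1.** *For arbitrary tables, the number $n_a$ of valid states in block $a$ satisfies $n_a\le q^8+q^7$. If $\tau_a$ is a bijection, then $n_a=q^8$.*

### 3.2 The partial move

**Algorithm 2. Jump or audit**

1. **Entry test:** Fail with probability $1/N$. Otherwise test whether the current state $x$ is active, and fail if it is not. Write $x=(a,u,t)$ and draw $j$ uniformly from $[J]$. Go to step 2 with probability $q/(q+1)$, and to step 3 otherwise.
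2. **Jump:**

   2.1 Read $b=\sigma_j^+(a)$. Fail unless $\sigma_j^-(b)=a$.

   2.2 Draw $u'$ uniformly from $\mathbb F_q^8$ and read $t'=\kappa(x,j,\varphi(u'))$.

   2.3 Return $y=(b,u',t')$ if it is active, and fail otherwise.
3. **Audit:** Read $a'=\sigma_j^-(a)$ and the whole table $\tau_{a'}$. Return $x$ if $\tau_{a'}$ is a bijection, and fail otherwise.

No reverse proposal is computed. The test in step 2.1 ensures that each link into a block is used by only one other block, and Lemma 1 bounds the number of senders there. That bound has relative slack $1/q$, which the audit takes up. An audit costs about $q$ evaluations but has probability about $1/q$.

**Lemma 2.** *Algorithm 2 is sub-invariant. In fact, $\delta_f(y)\ge f(y)/N$ for all $f$ and $y$.*

The sampler $P$ of Theorem 2 is the completion of Algorithm 2. It depends on $f$ only through ratios of its values.

### 3.3 The family of targets

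Take functions $g_1,\dots,g_8$ on $\mathbb F_q$, bijections $\tau_1,\dots,\tau_B$ of $\mathbb F_q$, and permutations $\sigma_1,\dots,\sigma_J$ of $[B]$. The *encoded target* $f=f(g,\tau,\sigma)$ is defined as follows.

- The cells for $g$ and $\tau$ have these entries as their values. The link cells have values $\sigma_j^+=\sigma_j$ and $\sigma_j^-=\sigma_j^{-1}$.
- If $x=(a,u,t)$ is valid, then $f(x)=H$, and the cell $\kappa(x,j,v)$ has value $\tau_{\sigma_j(a)}^{-1}(v)$.
- All other states have value $1$. This includes $*$ and the keys of invalid states.

We call the valid states *heavy* and all other states *light*. Each block has exactly $q^8$ heavy states, and
$$\pi_f(\text{light})\le\frac{Nq}{Bq^8H}\le N^{-2}. \tag{4}$$
A heavy state holds the keys that invert the tables of its successor blocks. It does not hold those of its predecessors.

Let $\mathcal F$ consist of the encoded targets that satisfy
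$$\Big\|\frac1J\sum_{j=1}^J\mathbf 1\{\sigma_j(a)=\cdot\}-\mathrm{Unif}[B]\Big\|_{TV}\le\frac1q\qquad\text{for all } a\in[B]. \tag{5}$$
Let $\nu_0$ be the law of $f(g,\tau,\sigma)$ when all the $g_i$, $\tau_a$ and $\sigma_j$ are independent and uniformly distributed. Let $\nu$ be $\nu_0$ conditioned on (5).

**Lemma 3.** *We have $\nu_0(\mathcal F)\ge1-R^{-13}$. For $f\in\mathcal F$, $\mathrm{cost}(P,f)\le27$ and $\max_x\|P_f(x,\cdot)-\pi_f\|_{TV}\le3/q$.*

## 4 Limitations of generalized Metropolis algorithms

To prove the lower bound we introduce a second random target. It looks like a member of $\mathcal F$, but every cheap move on it goes in one direction.

Choose uniformly a map $\ell:[B]\to[m]$ that takes each value $k$ times, and call $\ell(a)$ the *layer* of block $a$. Given $\ell$, choose the $\sigma_j$ independently and uniformly among the permutations that send layer $i$ onto layer $i+1$ for $i<m$, and layer $m$ onto layer $1$. Choose $g$ and $\tau$ independently of these, as under $\nu_0$. We call $f(g,\tau,\sigma)$ the *ring target*.

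The *broken target* is obtained from the ring target by resetting to $1$ all keys of states in layer $m$. It is strictly positive and satisfies (4). We write $\ell(x)$ for the layer of the block of a heavy state $x$, and set $\ell(x)=0$ for light states.

Say that a sampler *names* a main state $x$ when it evaluates $f$ at $x$, evaluates a key of $x$, or returns $x$.

**Lemma 4.** *Let $n\le R^5$. Run any sampler on the random broken target from a uniformly chosen heavy state $X$, and interrupt it if it attempts more than $n$ evaluations. With probability at least $1-2R^{-5}$, every heavy state $x\ne X$ that it names satisfies*
$$\ell(X)<\ell(x)\le\ell(X)+n .$$

Let $\Pr_\nu$ and $\Pr_{\rm br}$ refer to a run from $X\sim\pi_f$, where $f$ is drawn from $\nu$ or is the random broken target, respectively.

**Lemma 5.** *For any sampler, and for each of the events $\{T>R^2\}$ and $\{T\le R^2,\ Y\ne X\}$, the probabilities under $\Pr_\nu$ and $\Pr_{\rm br}$ differ by at most $6/R$.*

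These lemmas show where the obstruction lies. A sampler that moves cheaply on $\mathcal F$ also moves cheaply on the broken target, and there it must climb the layers. Invariance requires this probability to come back down.

The sampler $P$ brings it down in one expensive step from layer $m$, where the keys stop working. A reversible sampler would have to bring it down wherever it went up. But almost every state lies far from layer $m$ and cannot tell that the target is broken.

## 5 Sticky algorithms and univariate densities

Part (ii)(b) of Theorem 2 allows arbitrary adaptation, provided that stationarity is preserved.

**Corollary 1.** *Suppose that an algorithm generates $X_1,\dots,X_t$ from $X_0$, where $t\le N^{c/2}$, with at most $N^c$ evaluations in total. Suppose that, for every strictly positive target, $X_0\sim\pi_f$ implies $X_s\sim\pi_f$ for all $s\le t$. Then, for $f\sim\nu$ and $X_0\sim\pi_f$,*
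$$\Pr(X_0=X_1=\dots=X_t)\ge1-N^{-c/2}.$$

Theorem 1 of Martino et al. (2013), which extends Theorem 1 of Holden et al. (2009), states the following for ASM and ASMTM. If the state has law $\pi_f$ given the support set, then the next state has law $\pi_f$ given the updated support set.

These algorithms therefore meet the stationarity hypothesis whenever their $m_0$ initial support points are chosen independently of $X_0$. With $M$ tries they make at most $m_0+1+tM$ evaluations. Within the stated budget, no choice of proposal construction, update test or number of tries escapes Corollary 1.

The sticky algorithms were designed for univariate densities, such as the full conditionals of a Gibbs sampler. The separation holds in that setting too. Label the states $0,\dots,N-1$. Fix a $C^\infty$ probability density $\psi$ on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere, and put
$$F_f(z)=\sum_{i=0}^{N-1}f(i)\,\psi(z-i),\qquad z\in[0,N).$$

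**Corollary 2.** *There is a sampler on $[0,N)$ that is invariant for every density and has the following property. On each $F_f$ with $f\in\mathcal F$, it has cost at most 28, and one step from any point of positive density is within $N^{-c}$ of the target in total variation.*

*On the other hand, let $K$ be a sampler on $[0,N)$ that is invariant for all smooth densities and whose evaluations may also return derivatives of any order. Suppose that it satisfies (a) or (b), with $\{F_f:f\in\mathcal F\}$ in place of $\mathcal F$ and smooth densities as the targets. If $f\sim\nu$ and $X$ has density proportional to $F_f$, then $\Pr(\lfloor Y\rfloor\ne\lfloor X\rfloor)\le N^{-c}$.*

## 6 Conclusions

In the evaluation model, global balance is exponentially more powerful than detailed balance and than the skew detailed balance of lifted samplers. Adaptation and multiple tries within a fixed budget do not close the gap. Hence no reduction can turn every exact general-purpose sampler into a Metropolis algorithm of comparable efficiency.

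The result has limits. It is asymptotic, and the targets were built for the proof, so we make no claim about current applications. The lower bound does not cover population methods that are supplied with several independent stationary points.

Two questions remain open. The first is whether a similar gap exists for a natural class, such as log-concave targets. The second is whether a sampler with polylogarithmic cost on *all* targets can be superpolynomially more efficient than every reversible sampler on some family. By Theorem 2(ii)(b), the family constructed here cannot serve that purpose.

## A Proofs

Throughout, $N$ is sufficiently large, and hence so is $R$.

**Proof of Theorem 1:** Let $r(x)=1-\sum_yD_f(x,y)$ and $\Delta=\sum_y\delta_f(y)$. Summing (3) over $y$ gives $\sum_xf(x)r(x)=\Delta$.

If $\Delta=0$, then $D_f$ is invariant and never fails from a state of positive mass. Otherwise the completed kernel is
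$$P_f(x,y)=D_f(x,y)+r(x)\,\delta_f(y)/\Delta, \tag{6}$$
and
$$\sum_xf(x)P_f(x,y)=f(y)-\delta_f(y)+\delta_f(y)=f(y).$$
A repair uses at most $N$ evaluations, which gives the cost bound. □

**Proof of Lemma 1:** If $\tau_a$ is a bijection, each $u$ has exactly one valid $t$, so $n_a=q^8$.

For the general bound let $e(s)=\exp(2\pi\mathrm i s/q)$. For $v\in\mathbb F_q$,
$$\#\{u:\varphi(u)=v\}=\frac1q\sum_{r\in\mathbb F_q}e(-rv)\prod_{i=1}^4S_i(r),$$
where
$$S_i(r)=\sum_{s,s'\in\mathbb F_q}e\big(rg_{2i-1}(s)\big)\,e(rss')\,e\big(rg_{2i}(s')\big).$$
The term $r=0$ contributes $q^7$.

For $r\ne0$, the matrix $(e(rss'))_{s,s'}$ is $\sqrt q$ times a unitary matrix. The two vectors that multiply it have Euclidean norm $\sqrt q$. Hence $|S_i(r)|\le q^{3/2}$, and the count is at most $q^7+q^6$. Taking $v=\tau_a(t)$ and summing over $t$ gives $n_a\le q^8+q^7$. □

**Proof of Lemma 2:** Only active states are returned, so $\delta_f(y)=f(y)$ when $y$ is not active. Only active states can make a successful move, and they all have the same mass. It therefore suffices to prove that $\sum_xD_f(x,y)\le1-1/N$ for an active state $y=(b,u',t')$.

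Condition on passing the initial coin toss and on the value of $j$. Put $a_j=\sigma_j^-(b)$. By step 2.1, a jump to $y$ must start from a valid state of block $a_j$. Each such state jumps to $y$ with probability at most $\frac q{q+1}q^{-8}$, since it has to draw $u'$.

An audit returns $y$ only if it starts at $y$ and $\tau_{a_j}$ is a bijection. The conditional column sum is thus at most
$$\frac{n_{a_j}}{q^8+q^7}+\frac{\mathbf 1\{\tau_{a_j}\text{ is a bijection}\}}{q+1}. \tag{7}$$
By Lemma 1, this equals $1$ if $\tau_{a_j}$ is a bijection, and is at most $1$ otherwise. Averaging over $j$ and multiplying by $1-1/N$ proves the claim. □

**Proof of Lemma 3:** Under $\nu_0$, and for fixed $a$, the blocks $\sigma_j(a)$ are independent and uniform. By the Cauchy-Schwarz inequality, the left side of (5) has mean at most $\frac12\sqrt{B/J}$. Markov's inequality and a union bound over $a$ give
$$1-\nu_0(\mathcal F)\le Bq\sqrt{B/J}=B^{3/2}q^{-1/2}\le R^{-13}.$$

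Now let $f\in\mathcal F$. From a heavy state, the initial coin toss is the only possible cause of failure. By (4), the stationary probability of failure is at most $1/N+N^{-2}$.

The entry test uses at most 11 evaluations: $f(*)$, $f(x)$ and nine cells. A jump uses at most 13 more: two links, eight cells for $\varphi(u')$, one key, $\tau_b(t')$ and $f(y)$. An audit uses $q+1$ evaluations and has probability at most $1/(q+1)$. By Theorem 1,
$$\mathrm{cost}(P,f)\le11+13+1+1+1/N\le27 .$$

Given $j$, a jump from a heavy state of block $a$ lands uniformly on the heavy states of block $\sigma_j(a)$. All blocks have the same number of heavy states. By (4) and (5), for heavy $x$,
$$\|P_f(x,\cdot)-\pi_f\|_{TV}\le\frac1N+\frac1{q+1}+\frac1q+N^{-2}\le\frac3q .$$

From a light state the partial move always fails. On an encoded target, (7) is the exact conditional column sum. Hence $\delta_f=H/N$ on heavy states, while $\delta_f=f$ on light states. The repair therefore returns a uniform heavy state, except with probability at most $Nq/(Bq^8H/N)\le1/N$. Together with (4), this gives the bound for light $x$. □

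**Proof of Lemma 4:** Condition on $\ell$, $\sigma$ and the internal randomness of the sampler. We reveal the entries of $g$ and $\tau$ as they are needed. Initially every block is *closed*.

Generate $X=(a_0,u_0,t_0)$ by drawing $a_0$ and $u_0$ uniformly, revealing the eight entries $g_i(u_{0,i})$, and revealing $t_0=\tau_{a_0}^{-1}(\varphi(u_0))$. During the run, apply the following rules.

- When a cell of $g$ or $\tau$ is evaluated, reveal its entry.
- When a main state is named, reveal one at a time the nine entries that decide its validity.
- When a key $\kappa(x,j,v)$ is evaluated and $x$ is found to be valid, in a block $a$ with $\ell(a)<m$, *open* the block $\sigma_j(a)$ and reveal its whole $\tau$-table.

Every answer given to the sampler is a function of the revealed information. Given that information, the unrevealed entries of $g$ are independent and uniform. Independently of them, the table of each closed block is uniform among the bijections that agree with its revealed entries.

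Call a main state *complete* once its nine entries have been revealed. After the generation of $X$, the only complete state is $X$. An *accident* occurs when another state becomes complete while its block is closed, and turns out to be valid.

At most $n+2$ entries of each $g_i$ are ever revealed. At most $n+2$ entries of $\tau$ in total are revealed while their blocks are closed. Hence at most $(n+2)^9$ states become complete while their blocks are closed.

Consider such a state just before its last entry is revealed. If that entry belongs to $g$, the state is valid with conditional probability $1/q$. If it belongs to $\tau$, the conditional probability is at most $1/(q-n-2)$. The expected number of accidents is therefore at most
$$\frac{(n+2)^9}{q-n-2}\le2R^{-5},$$
because $n\le R^5$ and $q\ge R^{50}$.

Suppose that there is no accident. Then every named heavy state other than $X$ lies in a block that is already open. So each block is opened by a key of $X$ or of a state in a previously opened block. Its layer is exactly one more than the layer of that state, since keys in layer $m$ open nothing. At most $n$ blocks are opened. By induction, all of them have layers in $(\ell(X),\ell(X)+n]$. □

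**Proof of Lemma 5:** Put $n=R^2$. Both events are determined by $X$, the internal randomness of the sampler, and the answers to its first $n$ evaluations.

First replace $X\sim\pi_f$ by a uniform heavy state in both experiments, and replace $\nu$ by $\nu_0$. By (4) and Lemma 3, the total error is at most $2N^{-2}+R^{-13}$. It remains to compare $\nu_0$ with the ring target, and the ring target with the broken target.

*Comparison of $\nu_0$ with the ring target.* In both experiments $(g,\tau,X)$ has the same law and is independent of $\sigma$. Condition on this triple. Each evaluation can then be answered with at most one query of the form $\sigma_j(a)$ or $\sigma_j^{-1}(a)$. We may omit queries about a pair $(a,\sigma_j(a))$ that is already known for that $j$.

Call a block *seen* if it occurs in the current query or in an earlier query or answer. At most $2n$ blocks are seen. Given the past, and given $\ell$ in the ring experiment, the next answer is uniform on a set of at least $k-n$ blocks. It is therefore a seen block with probability at most $2n/(k-n)$.

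Both laws of $\sigma$ are invariant under every relabelling of the blocks, in particular under those that fix the seen blocks. So, given the past queries and answers, an answer that is not a seen block is uniform on the unseen blocks.

Each experiment can thus be coupled with the process in which every answer is uniform on the unseen blocks, with failure probability at most $2n^2/(k-n)$. The two experiments differ by at most $4n^2/(k-n)$.

*Comparison of the ring target with the broken target.* Use the same random choices in both. The two runs agree until a key of a heavy state in layer $m$ is evaluated. Apply Lemma 4 to the run on the broken target. Outside an event of probability $2R^{-5}$, such an evaluation requires $\ell(X)\ge m-n$. Since $\ell(X)$ is uniform on $[m]$, this has probability $(n+1)/m$.

The sum of all the errors is
$$2N^{-2}+R^{-13}+\frac{4R^4}{R^5-R^2}+2R^{-5}+\frac{R^2+1}{R^3}\le\frac6R .\qquad\square$$

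**Proof of Theorem 2:** By Theorem 1 and Lemma 2, $P$ is general-purpose. In (6) we have $r(x)\ge1/N$, $\delta_f(y)\ge f(y)/N$ and $\Delta\le\sum_xf(x)$. Hence $P_f(x,y)\ge\pi_f(y)/N^2$. The rest of (i) is Lemma 3, since $3/q\le N^{-c}$.

For (ii), first consider any general-purpose sampler on the broken target. Both $X$ and $Y$ have law $\pi_f$, so each is light with probability at most $N^{-2}$. Given that it is heavy, $X$ is uniform on the heavy states. Lemma 4 then gives, for $n\le R^5$,
$$\Pr\nolimits_{\rm br}\big(T\le n,\ Y\ne X,\ \ell(Y)\le\ell(X)\big)\le2R^{-5}+2N^{-2}\le3R^{-5}. \tag{21}$$

Under either (a) or (b), $K$ has cost at most $N^c\le R$ on $\mathcal F$. Markov's inequality gives $\Pr_\nu(T>R^2)\le1/R$. By Lemma 5 and (21),
$$\begin{aligned}
\Pr\nolimits_\nu(Y\ne X)&\le\frac7R+\Pr\nolimits_{\rm br}(T\le R^2,\ Y\ne X)\\
&\le\frac8R+\Pr\nolimits_{\rm br}\big(\ell(Y)>\ell(X)\big).
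\end{aligned} \tag{22}$$
It remains to bound the last probability.

*Case (a).* Let $\Pr^*$ refer to runs of $K^*$, which is also general-purpose. Apply in turn (2) on the broken target, (21) for $K^*$, Lemma 5 for $K^*$, and Markov's inequality:
$$\begin{aligned}
\Pr\nolimits_{\rm br}\big(\ell(Y)>\ell(X)\big)&=\Pr\nolimits^*_{\rm br}\big(\ell(Y)<\ell(X)\big)\\
&\le3R^{-5}+\Pr\nolimits^*_{\rm br}(T>R^2)\\
&\le3R^{-5}+\frac6R+\Pr\nolimits^*_\nu(T>R^2)\le\frac8R .
\end{aligned}$$

*Case (b).* Given the broken target and $\ell$, the states $X$ and $Y$ have the same law. So $\ell(Y)-\ell(X)$ is an integer in $[-m,m]$ with mean zero. It follows that
$$\Pr\nolimits_{\rm br}\big(\ell(Y)>\ell(X)\big)\le m\Pr\nolimits_{\rm br}\big(\ell(Y)<\ell(X)\big).$$
The cost bound now holds on the broken target as well, so $\Pr_{\rm br}(T>R^5)\le R^{-4}$. By (21) with $n=R^5$, the right side is at most $R^3(3R^{-5}+R^{-4})\le2/R$.

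In both cases (22) gives $\Pr_\nu(Y\ne X)\le16/R\le N^{-c}$. □

**Proof of Corollary 1:** For each $s\le t$, the map $X_0\mapsto X_s$ is a sampler that satisfies (1) for all strictly positive targets and satisfies condition (b). Hence $\Pr(X_s\ne X_0)\le N^{-c}$. A union bound over $s$ completes the proof. □

**Proof of Corollary 2:** Let $F$ be any density, and write the current point as $i+s$, with $i$ an integer and $s\in[0,1)$. First apply $P$ to the finite target $i'\mapsto F(i'+s)$. This preserves the conditional law given $s$, and hence preserves $F$. Then make an MH step that keeps the integer part and proposes a new fractional part from $\psi$.

If $F=F_f$, the finite target is $\psi(s)f$. Since $P$ uses only ratios, it behaves exactly as it does on $f$. The MH proposal is always accepted and costs one more evaluation. The output has law $P_f(i,\cdot)\otimes\psi$, while the target is $\pi_f\otimes\psi$. The first assertion follows from Theorem 2(i).

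Given $K$ as in the second assertion, define a sampler $\bar K$ on $\{0,\dots,N-1\}$. From $i$, draw $s\sim\psi$, run $K$ on $F_f$ from $i+s$, and return the integer part of the output. The value of $F_f$ at $z$, together with all its derivatives, can be computed from the single value $f(\lfloor z\rfloor)$. So the cost of $\bar K$ is at most that of $K$.

If $i\sim\pi_f$, then $i+s$ has density proportional to $F_f$. Hence $\bar K$ is general-purpose, and the same construction turns a time reversal of $K$ into a time reversal of $\bar K$. Theorem 2(ii), applied to $\bar K$, gives the result. □
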